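\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}

\title{Sharp turnpike rates and the loss of exponential decay\\ in the mean-field limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the rates in the turnpike property with interior decay for fully
actuated particle systems with square integrable controls and for their
mean-field limit. The costs are bounded below by squares. Near the static
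optimum, the state cost is at most linear and the convex control cost is at most
of order $q\in[1,2]$. For bounded initial data, the best decay exponent in the
horizon $T$ for this class is $2q-1$. If the problem for one particle decays
faster than every power, then every exponent below $q/(2-q)$ holds uniformly in
the number $N$ of particles. For $q<2$ we show that this threshold is sharp, by an
example in $\R^6$ with convex costs and a Lipschitz kernel in which every
$N$-particle problem has the exponential turnpike property with a rate
independent of $N$. For $q=1$ the example can be chosen so that the mean-field
solutions from one fixed initial measure violate any prescribed bound of order
$o(1/T)$ along a sequence of horizons.
\end{abstract}

{\bf Keywords.}
\par Turnpike property, mean-field limit, optimal control, lower bounds

{\bf AMS Classification.}
\par 93C20, 35Q89, 49N80, 93A16

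\section{Introduction}\label{sec:intro}

Large groups of interacting agents are commonly steered by minimizing a cost that
weighs the distance from a target against the control effort. When the agents are
many, their ordinary differential equations are replaced by a transport equation
for their distribution. On a fixed time interval this passage to the mean-field
limit is well understood, see \cite{FS,FLOS,CLOS}. The theory admits general
convex control costs. Among them are costs that are linear near the origin, which
are used to promote sparse interventions \cite{CFPT}.

On long time intervals one expects the turnpike phenomenon: optimal solutions stay
close to the static optimum for most of the time, see the survey \cite{TZ}. The
version with interior decay \cite{Gugat} measures the squared distance from the
static optimum, integrated over a part of the time interval $[0,T]$. Gugat, Herty
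and Segala \cite{GHS} asked whether the turnpike property of a particle system
persists in the mean-field limit. From strict dissipativity and a cheap control
condition they derive the order $1/T$ on both levels, and they state an inductive
refinement to every order $T^{-n}$. Discrete time is treated in \cite{GHLS}. Herty
and Zhou \cite{HZ} prove exponential decay, uniformly in the number of particles,
when both costs are also bounded \emph{above} by squares. Exponential estimates
for smooth mean-field problems under second-order conditions are given in
\cite{BCST}. Algebraic upper bounds are known for an $L^1$ control cost \cite{EG}
and for weakly controllable or observable infinite-dimensional linear systems
\cite{HanZ,ZT}. Here we ask which rates hold under the growth conditions of
\cite{GHS}, and how much of a fast decay of the particle systems survives the
limit.

The problem is the following. For a probability measure $\mu^0$ on $\R^d$ we
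minimize
\begin{equation}\label{eq:J}
\mathbf J_T(\mu,u)=\int_0^T\!\!\int_{\R^d}\bigl(L(x)+\Psi(u(t,x))\bigr)\,d\mu(t,x)\,dt
\end{equation}
subject to
\begin{equation}\label{eq:pde}
\partial_t\mu+\operatorname{div}\bigl((P*\mu+u)\,\mu\bigr)=0,\qquad \mu(0)=\mu^0 .
\end{equation}
Controls are square integrable, as in \cite{BCST}. Unlike in \cite{FS,HZ}, no bound
on their Lipschitz constant is prescribed. The kernel $P$ is locally Lipschitz with
$|P(x)|\le C|x|$, the function $L$ is continuous, and $\Psi$ is convex. Both costs
grow quadratically at infinity, and on bounded sets
\[
|x|^2\le L(x)\le C|x|,\qquad |u|^2\le\Psi(u)\le C|u|^q,\qquad 1\le q\le2 .
\]
Fix $\lambda\in(0,1)$. Let $\A_N(T)$ be the mean squared distance of the optimal
state and control of $N$ particles from the origin, integrated over
$[\lambda T,T]$, in the worst case over initial states in a fixed ball. The index
$N=\infty$ denotes the mean-field problem. We prove three results.
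\begin{enumerate}
\item We have $\A_N(T)\le CT^{-(2q-1)}$ uniformly in $N\le\infty$, and the
exponent is optimal for each $q$ (Theorem~\ref{thm:general}). Thus the order $1/T$
of \cite{GHS} is sharp for $q=1$, and the inductive refinement cannot go beyond
$n=2q-1$. Some estimates stated there need correction, see Remark~\ref{rem:GHS}.

\item If $\A_1$ decays faster than every power, then $\A_N(T)=O(T^{-k})$ for every
$k<q/(2-q)$, uniformly in $N\le\infty$. If $q=1$ and $\A_1(T)=o(1/T)$, then
$\A_N(T)=o(1/T)$ uniformly in $N\le\infty$ (Theorem~\ref{thm:transfer}).

\item These conclusions are sharp even if \emph{all} particle systems decay
exponentially. For $q\in[1,2)$ and any positive function $\eta(T)\to0$ we construct
convex even costs and a Lipschitz kernel on $\R^6$ such that
\[
\A_N(T)\le C_N\,e^{-\lambda T/5}\quad(N\in\mathbb N),\qquad
\limsup_{T\to\infty}\frac{T^{q/(2-q)}\A_\infty(T)}{\eta(T)}=\infty
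\]
(Theorems~\ref{thm:micro} and~\ref{thm:meso}). For $q=1$ one fixed initial measure
realizes the lower bound. For $q>1$ the initial measure depends on the horizon.
\end{enumerate}
The third result is the main one. Every particle is fully actuated, and the
dissipativity and cheap control constants do not depend on $N$. The loss is caused
by a kernel that can keep an infinite population at rest in a configuration which
no finite population can maintain without control.

Section~\ref{sec:micro} states the particle problem and Section~\ref{sec:meso} the
mean-field problem. Section~\ref{sec:cheap} contains the cheap control estimates.
The example is constructed in Section~\ref{sec:example}, and the upper and lower
turnpike bounds are proved in Section~\ref{sec:turnpike}.

\section{The optimal control problem for $N$ particles}\label{sec:micro}

Fix $q\in[1,2]$ and put $h(s)=\max\{s^q,s^2\}$ for $s\ge0$. We assume throughout:
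\begin{itemize}
\item[(P)] $P:\R^d\to\R^d$ is locally Lipschitz and $|P(x)|\le C_P|x|$.
\item[(L)] $L:\R^d\to\R$ is continuous and $|x|^2\le L(x)\le C_L(|x|+|x|^2)$.
\item[($\Psi$)] $\Psi:\R^d\to\R$ is convex and $|u|^2\le\Psi(u)\le C_\Psi h(|u|)$.
\end{itemize}
The static optimum is the origin with zero control. The lower bounds give the
strict dissipativity inequality of \cite{GHS} once both costs are doubled, which
does not change the optimal solutions. On bounded sets, the upper bounds are
condition (13) and hypothesis ($\Psi$) of \cite{GHS}, with the same exponent $q$.
The quadratic terms in the upper bounds make them compatible with dissipativity at
infinity.

For $\psi^0\in(\R^d)^N$ we consider the system
\begin{equation}\label{eq:ode}
\psi_k'=\frac1N\sum_{l=1}^NP(\psi_k-\psi_l)+u_k,\qquad\psi_k(0)=\psi_k^0,
\end{equation}
with $u_k\in L^2(0,T;\R^d)$, and the problem
\[
\mathcal Q(N,T,\psi^0):\qquad
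\min_u\ \int_0^T\frac1N\sum_{k=1}^N\bigl(L(\psi_k)+\Psi(u_k)\bigr)\,dt .
\]
Since $P(0)=0$, the problem for $N=1$ does not depend on $P$. Constants $C,c>0$ may
depend on $P,L,\Psi,q,\lambda$ and on exponents fixed in a statement, but not on
$T$ or $N$. Constants $C_N$ may also depend on $N$.

\section{Solutions in the mean-field limit}\label{sec:meso}

Let $\mathbf Q(T,\mu^0)$ be the problem of minimizing \eqref{eq:J} over narrowly
continuous weak solutions of \eqref{eq:pde}. To treat both levels at once we use
random paths, as in \cite{FLOS,CLOS}. A \emph{process} is an element
$X\in L^2(\Omega;H^1(0,T;\R^d))$, where $\Omega$ is a probability space. If
$\mu(t)$ is the law of $X(t)$, the control of the process is
\[
U(t)=X'(t)-(P*\mu(t))(X(t)).
\]
With $\|\cdot\|$ the norm of $L^2(\Omega)$, assumption (P) gives
\begin{equation}\label{eq:drift}
\|(P*\mu(t))(X(t))\|\le2C_P\|X(t)\| .
\end{equation}
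We write
\[
\ell(t)=\Ex L(X(t)),\qquad E(t)=\int_t^T\Ex\bigl[L(X)+\Psi(U)\bigr]\,ds ,
\]
so that $E(0)$ is the cost. Problem $\mathcal Q(N,T,\psi^0)$ is the case
$\Omega=\{1,\dots,N\}$ with the uniform measure. On the mean-field level we minimize
over all processes, on any $\Omega$, whose initial law is $\mu^0$.

This is equivalent to $\mathbf Q(T,\mu^0)$. The laws of a process solve
\eqref{eq:pde} with $u(t,x)=\Ex[U(t)\mid X(t)=x]$, and by Jensen's inequality the
cost does not increase. For the converse we use the superposition principle
\cite[Theorem~8.2.1]{AGS}: a narrowly continuous probability solution of
$\partial_t\mu+\operatorname{div}(v\mu)=0$ with $v\in L^2(d\mu\,dt)$ is the family of
laws of a random path with $X'=v(t,X)$. Hence every solution of finite cost is
represented by a process with $U=u(t,X)$. Our upper bounds hold for all optimal
processes and our lower bounds involve only their laws, so both apply to
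\eqref{eq:J}--\eqref{eq:pde}.

\begin{lemma}
Optimal processes exist for $\mathcal Q(N,T,\psi^0)$ and, if $\mu^0$ has compact
support, for $\mathbf Q(T,\mu^0)$.
\end{lemma}

\begin{proof}
By (L), ($\Psi$) and \eqref{eq:drift}, a minimizing sequence $X_n$ is bounded in
$L^2(\Omega;H^1)$. Its laws on $C([0,T];\R^d)$ are therefore tight. By Skorokhod's
theorem we may assume, along a subsequence, that the $X_n$ are defined on one space
and converge uniformly in time, almost surely. For finite $N$ this follows from the
Arzel\`a--Ascoli theorem. The interaction terms converge in
$L^1(\Omega\times(0,T))$ by Vitali's theorem, so the controls converge weakly in
$L^2$ to the control of the limit. Fatou's lemma and the convexity of $\Psi$ show
that the limit is optimal.
\end{proof}

For an optimal process we define, following \cite{GHS},
\[
A_*=\int_{\lambda T}^T\bigl(\|X(t)\|^2+\|U(t)\|^2\bigr)\,dt\ \le\ E(\lambda T).
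\]
For $N\in\mathbb N\cup\{\infty\}$, let $\A_N(T)$ be the supremum of $A_*$ over all
optimal processes on that level with $|X(0)|\le2$ almost surely.

\section{Cheap control and strict dissipativity}\label{sec:cheap}

For $X^0\in L^2(\Omega;\R^d)$, let $\V(X^0)$ be the infimum of the costs of all
processes on $\Omega$ that lead from $X^0$ to the origin in finite time. Such a
process can be cut off or extended by zero. So every optimal process satisfies
\begin{equation}\label{eq:dpp}
E(t)\le\V(X(t)),\qquad0\le t\le T .
\end{equation}
As in \cite{GHS}, we estimate $\V$ by prescribing the paths and letting the control
cancel the interaction. No constant in this section depends on $\Omega$.

\subsection{The cheap control condition in general}

\begin{lemma}\label{lem:cheap}
With $m=\|X^0\|$ we have $\V(X^0)\le C(m^{2-1/q}+m^2)$.
\end{lemma}

\begin{proof}
Let $0<\tau\le1$ and $X(t)=(1-t/\tau)X^0$ on $[0,\tau]$. By \eqref{eq:drift} we have
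$\|U\|\le Cm/\tau$. The cost is thus at most
$C\tau\bigl(m+(m/\tau)^q+(m/\tau)^2\bigr)$. Take $\tau=m^{1-1/q}$ if $0<m\le1$, and
$\tau=1$ otherwise.
\end{proof}

In particular, there is a constant $E_0$ such that $E(0)\le E_0$ for all optimal
processes with $|X(0)|\le2$.

\subsection{The cheap control condition inherited from one particle}

\begin{lemma}\label{lem:inherit}
Write $\ell=\Ex L(X^0)$.
\begin{itemize}
\item[(a)] Suppose that $\A_1(T)=O(T^{-k})$ for every $k$, and let $0<\gamma<q/2$.
Then $\V(X^0)\le C\ell^\gamma$ whenever $\ell\le1$.
\item[(b)] Suppose that $q=1$ and $\A_1(T)=o(1/T)$. Then
$\V(X^0)=o(\sqrt\ell\,)$ as $\ell\to0$, uniformly in $X^0$ and $\Omega$.
\end{itemize}
\end{lemma}

\begin{proof}
We may assume $0<\ell\le1$. Let $S\ge1/\lambda$. For $|x|\le2$ let $\xi_x$ be an
optimal path for $\mathcal Q(1,S,x)$. Comparison with the constant path shows that
its cost is at most $SL(x)$. The cost is lower semicontinuous under uniform
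convergence, and translating paths shows that the optimal value is upper
semicontinuous in $x$. Hence the optimal paths with $|x|\le2$ form a compact subset
of $C([0,S];\R^d)$, and we can choose $x\mapsto\xi_x$ Borel measurable.

(a) For $|x|>2$ put $\xi_x(t)=(1-t)_+x$, at a cost of at most $C|x|^2\le CL(x)$.
Then $Y=\xi_{X^0}$ satisfies
\[
\int_0^S\Ex\bigl[L(Y)+\Psi(Y')\bigr]dt\le CS\ell,\qquad
\int_{\lambda S}^S\|Y\|^2dt\le\A_1(S)\le E_0 .
\]
Choose $t_1\in[\lambda S,S]$ with $\|Y(t_1)\|^2\le C\A_1(S)$. We follow $Y$ at half
speed, that is, $X(t)=Y(t/2)$ on $[0,2t_1]$. A similar change of speed is used in
\cite{HZ}. If $R$ denotes the interaction term of $Y$, then by convexity
\[
\Psi(U(2t))=\Psi\bigl(\tfrac12Y'(t)-R(t)\bigr)
\le\tfrac12\Psi(Y'(t))+\tfrac12\Psi(-2R(t)).
\]
By \eqref{eq:drift} and H\"older's inequality, the cost of $X$ is at most
\[
CS\ell+C\int_0^S\bigl(\|Y\|^q+\|Y\|^2\bigr)dt\le CS\ell^{q/2}.
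\]
Continuing with Lemma~\ref{lem:cheap} gives
$\V(X^0)\le CS\ell^{q/2}+C\A_1(S)^{1/2}$. The choice $S=\ell^{\gamma-q/2}/\lambda$
proves (a).

(b) Let $g(u)=\lim_{s\downarrow0}\Psi(su)/s$. This function is sublinear, with
$0\le g\le\Psi$ and $g(u)\le C|u|$. Fix $\delta\in(0,1)$. Dini's theorem on the unit
sphere, together with ($\Psi$), yields
\begin{equation}\label{eq:dini}
\Psi(u)\le g(u)+\delta|u|+C_\delta|u|^2 .
\end{equation}
For $S$ large, depending only on $\delta$, the hypothesis provides for each
$|x|\le2$ a time $t_1\le S$ with $|\xi_x(t_1)|\le\delta^2/S$. Therefore
\[
g(-x)\le\int_0^{t_1}g(\xi_x')\,dt+g(-\xi_x(t_1))\le SL(x)+C\delta^2/S .
\]
For large $S$ the resulting bound also holds for $|x|>2$, by (L). If $\ell$ is small
we may take $S=\delta/\sqrt\ell$, and we obtain $\Ex g(-X^0)\le C\delta\sqrt\ell$.
Now let $X(t)=(1-t/\delta)X^0$ on $[0,\delta]$. By \eqref{eq:drift},
\eqref{eq:dini} and $\|X^0\|^2\le\ell$, its cost is at most
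$\Ex g(-X^0)+C\delta\sqrt\ell+C_\delta'\ell$. Hence $\V(X^0)\le C\delta\sqrt\ell$
for all sufficiently small $\ell$, with $C$ independent of $\delta$.
\end{proof}

\subsection{Decay from the strict dissipativity inequality}

The following is the usual argument for inequalities of {\L}ojasiewicz type.

\begin{lemma}\label{lem:decay}
Let $0<\gamma<1$ and $K,\ell_0>0$. Suppose that $\V(X^0)\le K(\Ex L(X^0))^\gamma$
whenever $\Ex L(X^0)\le\ell_0$. Then every optimal process with $|X(0)|\le2$
satisfies
\[
E(t)\le K^{\frac1{1-\gamma}}
\Bigl(\tfrac{1-\gamma}{\gamma}\,\bigl(t-E_0/\ell_0\bigr)\Bigr)^{-\frac\gamma{1-\gamma}},
\qquad E_0/\ell_0<t\le T .
\]
\end{lemma}

\begin{proof}
Assume $E(t)>0$. The set of times $s$ with $\ell(s)>\ell_0$ has measure at most
$E_0/\ell_0$. At almost every other time in $[0,t]$, inequality \eqref{eq:dpp} gives
$-E'\ge\ell\ge(E/K)^{1/\gamma}$, that is,
$(E^{1-1/\gamma})'\ge\frac{1-\gamma}\gamma K^{-1/\gamma}$. Since $E^{1-1/\gamma}$ is
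positive and nondecreasing, integration proves the claim.
\end{proof}

\section{A kernel that distinguishes finite and infinite populations}\label{sec:example}

In this section $1\le q<2$. We write states and controls in
$\R^6=\R^2\times\R\times\R^3$ as
\[
x=(y,z,\zeta),\qquad u=(v,w,\omega),\qquad y=(y^{(1)},y^{(2)}),
\]
and $|\cdot|_\infty$ is the maximum norm on $\R^2$. The kernel depends only on $y$
and acts only on $z$ and $\zeta$. Its $z$-component charges a toll when two groups
of particles come closer than certain distances $2r_n$. On a finite horizon it can
be cheaper to wait than to pay. The $\zeta$-component makes waiting expensive for
every finite population, but not for a suitable infinite one.

Let $r_0=1$ and $0<r_n\le r_{n-1}/4$, and put $\eps_n=r_{n-1}$ for $n\ge1$. The
sequence will be chosen in Section~\ref{sec:slow}. For $s\ge0$ define
\[
\phi(s)=\max\Bigl\{2s^2,\ \sup_{n\ge1}\eps_nr_n^{q-1}(s-r_n)\Bigr\}.
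\]
This function is convex and strictly increasing. The $k$-th affine function is
positive only for $s>r_k$, and there it is at most $\eps_ks^q$. Hence
$\phi(s)\le\max\{2s^2,r_ns^q\}$ for $s\le r_n$, and
\begin{equation}\label{eq:phi}
2s^2\le\phi(s)\le2h(s),\qquad\phi(r_n)=2r_n^2,\qquad\phi(s)=o(s^q)\ \text{ as }s\to0 .
\end{equation}
Define $\chi$ through its inverse function,
\[
\chi^{-1}=\sqrt{h^{-1}\,\phi^{-1}} .
\]
A geometric mean of nonnegative concave functions is concave, so $\chi$ is convex
and increasing. Its values lie between those of $h$ and $\phi$, so
$s^2\le\chi(s)\le2h(s)$. The costs are
\begin{equation}\label{eq:costs}
L(x)=\phi(|y|_\infty)+h(|z|)+h(|\zeta|),\qquad
\Psi(u)=\phi(|v|_\infty)+h(|w|)+\chi(|\omega|).
\end{equation}
They are convex and even, and they satisfy (L) and ($\Psi$).

Let $\beta:\R\to[0,1]$ be an even Lipschitz function that equals $1$ for
$1\le|s|\le7/4$ and vanishes unless $1/2<|s|<2$. Put
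\[
b(s)=\sum_{n\ge1}\eps_nr_n\,\beta(s/r_n).
\]
At each point at most one term is nonzero. Thus $b$ is even and Lipschitz,
$0\le b\le1$, and
\begin{equation}\label{eq:b}
b(2r_n)=0,\qquad b=\eps_nr_n\ \text{ on }[r_n,\tfrac74r_n],\qquad
b(s)=o(|s|)\ \text{ as }s\to0 .
\end{equation}
For the last component we need two parameters.

\begin{lemma}\label{lem:zero}
There are $\theta\in(0,1)$ and $\kappa>0$ such that
\[
\Phi(\theta,\kappa):=(1-\theta)\sum_{l\ge1}\theta^{l-1}(1-4^{-l})^{1+\ii\kappa}=0 .
\]
\end{lemma}

\begin{proof}
Let $\kappa_0=2\pi/\log(4/3)$. For $\kappa\in[0,\kappa_0]$ we have
$(1-4^{-l})^{1+\ii\kappa}=1+O(4^{-l})$. So $\Phi$ extends continuously to the
rectangle $[0,1]\times[0,\kappa_0]$, with $\Phi=1$ on the side $\theta=1$. On the
side $\kappa=0$ it is positive. On the side $\kappa=\kappa_0$ its real part is
positive. Indeed, $(3/4)^{1+\ii\kappa_0}=3/4$, and the terms with $l\ge2$ have
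arguments of modulus at most $\kappa_0\log(16/15)<\pi/2$, because $(16/15)^4<4/3$.
On the side $\theta=0$ the function $\Phi=(3/4)^{1+\ii\kappa}$ runs once around the
origin. The image of the boundary thus has winding number $\pm1$, and $\Phi$ has a
zero in the interior.
\end{proof}

Fix such $\theta$ and $\kappa$. Let $G(s)=s^{1+\ii\kappa}$ for $s>0$ and $G(s)=0$ for
$s\le0$. This function has Lipschitz constant $\Lambda=|1+\ii\kappa|$. Identifying
$\R^3$ with $\mathbb C\times\R$, we define
\begin{equation}\label{eq:kernel}
P(x)=\bigl(0,\ b(y^{(1)}),\ F(y)\bigr),\qquad
F(y)=\Bigl(G(y^{(2)}),\ \bigl(|y^{(1)}|-3|y^{(2)}|\bigr)_+\Bigr).
\end{equation}
The kernel is globally Lipschitz and $P(0)=0$, so (P) holds.

\subsection{The interaction for the microscopic problem}

\begin{lemma}\label{lem:finite}
For $y_1,\dots,y_N\in\R^2$ let $f_k=\frac1N\sum_lF(y_k-y_l)$ and
$D=\max_{k,l}|y_k-y_l|_\infty$. Then $D\le C_N\max_k|f_k|$.
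\end{lemma}

\begin{proof}
Let $M=\max_k|f_k|$. Number the particles so that $a_k=y_k^{(2)}$ is nondecreasing.
For $k\ge2$ we have $|\sum_{l<k}G(a_k-a_l)|\le NM$. Each term of this sum differs
from $G(a_k-a_1)$ by at most $\Lambda(a_{k-1}-a_1)$. Hence
\[
a_k-a_1=|G(a_k-a_1)|\le NM+\Lambda(a_{k-1}-a_1),
\]
and by induction $a_N-a_1\le C_NM$. The last component of $F$ is nonnegative, so
$|y^{(1)}_k-y^{(1)}_l|\le NM+3(a_N-a_1)$ for all $k,l$.
\end{proof}

\subsection{The interaction in the mean-field limit}

Define points of $\R^2$ and masses by
\[
p_0=(1,1),\quad m_0=\tfrac12,\qquad
p_k=(-1,4^{-k}),\quad m_k=\tfrac12(1-\theta)\theta^{k-1}\quad(k\ge1).
\]
For $s\ge0$ let $\nu_s=\sum_{k\ge0}m_k\,\delta_{(sp_k,0,0)}$. This probability measure
consists of two \emph{groups} of mass $1/2$, located at $y^{(1)}=\pm s$. All its atoms
have $|y|_\infty=s$, and for $s\le1$ they lie in the ball $|x|\le2$.

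\begin{lemma}\label{lem:infinite}
At every atom of $\nu_s$ we have $P*\nu_s=(0,\frac12b(2s),0)$. In particular,
$\nu_{r_n}$ stays at rest without control, at the running cost $2r_n^2$.
\end{lemma}

\begin{proof}
We may assume $s>0$. The $z$-component is $\frac12b(0)+\frac12b(2s)=\frac12b(2s)$.
The last component of $F$ vanishes within each group. It vanishes between the groups
because $3(1-4^{-k})>2$ for $k\ge1$. Since $G$ vanishes on $(-\infty,0]$, the
remaining component at the $k$-th atom is
\[
\sum_{l\ge1}m_{k+l}\,G\bigl(s4^{-k}(1-4^{-l})\bigr)
=\tfrac12\theta^k\,(s4^{-k})^{1+\ii\kappa}\,\Phi(\theta,\kappa)=0 .
\]
The last assertion follows from \eqref{eq:phi} and \eqref{eq:b}.
\end{proof}

\section{On the sharp rates of interior decay}\label{sec:turnpike}

We begin with the bounds that hold uniformly in $N$. Then we study the example of
Section~\ref{sec:example}, first for $N$ particles and then in the mean-field limit.

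\subsection{Turnpike inequalities on both levels}

\begin{theorem}\label{thm:general}
Let $q\in[1,2]$. Under (P), (L) and ($\Psi$) we have
\[
\A_N(T)\le C\,T^{-(2q-1)}\qquad\text{for all }T\ge1,\ N\in\mathbb N\cup\{\infty\}.
\]
There is a problem with $d=1$ and $P=0$ that satisfies these assumptions and for which
$\A_N(T)\ge c\,T^{-(2q-1)}$ for all such $T$ and $N$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:cheap} and (L), Lemma~\ref{lem:decay} applies with
$\gamma=1-\frac1{2q}$ and $\ell_0=1$. Since $\gamma/(1-\gamma)=2q-1$ and
$A_*\le E(\lambda T)\le E_0$, the upper bound follows.

For the lower bound take
\[
\Psi(u)=|u|^q+u^2,\qquad
L(x)=x^2+\operatorname{dist}\bigl(|x|,\{0\}\cup\{4^{-n}:n\ge0\}\bigr).
\]
Let $r=r(T)$ be the largest number $4^{-n}$ not exceeding $(10T)^{-q}$. Consider an
optimal path of one particle with $\psi^0\ge r$, and suppose that it reaches $r/2$.
After its first visit to $r$ it crosses $[r/2,3r/4]$. On this interval
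\[
L(\psi)+\Psi(\psi')\ge r/4+|\psi'|^q\ge(r/4)^{1-1/q}|\psi'| .
\]
The crossing costs at least $(r/4)^{2-1/q}\ge r^{2-1/q}/8$. Stopping at $r$ instead
costs at most $Tr^2\le r^{2-1/q}/10$, which contradicts optimality. So the path stays
above $r/2$, and
\[
A_*\ge(1-\lambda)Tr^2/4\ge c\,T^{1-2q}.
\]
Since $P=0$, almost every path of an optimal process is optimal for one particle.
Starting all particles at $1$ proves the lower bound for every $N\le\infty$.
\end{proof}

\begin{remark}\label{rem:GHS}
We use the numbering of the arXiv version of \cite{GHS}. With $\psi^0=1$, the example
shows that the order $T^{-n}$ stated in Section~6.1.1 there fails for $n>2q-1$. This
includes the control cost $2u^2$, with $n\ge4$. With $\psi^0=r(T)$ we get
$A_*\ge c\,T^{1-q}|\psi^0|$. Hence the bound $C|\psi^0|/T^2$ of Theorem~6.2 there fails
for every $q\in[1,2]$. The bound $C|\psi^0|/T$ of Theorems~6.1 and~6.4 fails for $q<2$,
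with the growth conditions read on bounded sets. In the step from (17) and (18) to
(19) there, a bound for the squared distance is used for the distance itself. The
order $1/T$ for bounded data is correct, by Theorem~\ref{thm:general}.
\end{remark}

In this example the slow decay is already present for one particle. Excluding that
case improves the rate, whatever the kernel.

\begin{theorem}\label{thm:transfer}
Assume (P), (L) and ($\Psi$).
\begin{itemize}
\item[(a)] If $\A_1(T)=O(T^{-k})$ for every $k$, then
$\sup_{N\le\infty}\A_N(T)=O(T^{-k})$ for every $k<q/(2-q)$. For $q=2$ this means
every $k$.
\item[(b)] If $q=1$ and $\A_1(T)=o(1/T)$, then $\sup_{N\le\infty}\A_N(T)=o(1/T)$.
\end{itemize}
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:inherit} and~\ref{lem:decay}. In (a), the exponent
$\gamma/(1-\gamma)$ tends to $q/(2-q)$ as $\gamma\uparrow q/2$. In (b) we can take
$\gamma=1/2$ and any $K>0$, which gives
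$\limsup_{T\to\infty}T\sup_N\A_N(T)\le K^2/\lambda$.
\end{proof}

\subsection{Exponential decay for the microscopic problem}

We use an elementary inequality on both levels. Let $J$ be an interval of length
$\delta$. Let $\varphi_J$ be the symmetric tent function of height $2$ that vanishes
at the ends of $J$, so that its mean value is $1$. If $\zeta'=f+\omega$ on $J$,
integration by parts gives
\begin{equation}\label{eq:tent}
\Bigl|\int_J\varphi_Jf\,dt\Bigr|\le\frac4\delta\int_J|\zeta|\,dt+2\int_J|\omega|\,dt .
\end{equation}

\begin{theorem}\label{thm:micro}
Let $1\le q<2$, and let $L,\Psi,P$ be given by \eqref{eq:costs} and \eqref{eq:kernel},
for any sequence $(r_n)$ as in Section~\ref{sec:example}. For every $N\in\mathbb N$
there is a constant $C_N$ such that, for all $T>0$, every optimal solution of
$\mathcal Q(N,T,\psi^0)$ with $\max_k|\psi^0_k|\le2$ satisfies
\[
E(t)+\frac1N\sum_{k=1}^N|\psi_k(t)|^2\le C_N\,e^{-t/5},\qquad0\le t\le T .
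\]
In particular, $\A_N(T)\le C_Ne^{-\lambda T/5}$.
\end{theorem}

\begin{proof}
Let $[t,t+1]\subset[0,T]$, and let $I=E(t)-E(t+1)$ be the cost of this interval. We
show that there is $I_N>0$, independent of $t$, $T$ and the solution, such that
\begin{equation}\label{eq:claim}
I\le I_N\quad\Longrightarrow\quad E(t+1)\le4I .
\end{equation}
If $I=0$, the state vanishes on the interval and \eqref{eq:dpp} applies. Let $0<I\le1$.
Below, $o(\cdot)$ refers to $I\to0$ with $N$ fixed, and is uniform in $t$, $T$ and the
solution. Put
\[
\alpha=h^{-1}(I)=I^{1/q},\qquad\sigma=\phi^{-1}(I),\qquad
\rho=\chi^{-1}(I)=\sqrt{\alpha\sigma}.
\]
All three numbers tend to zero. By \eqref{eq:phi} we have
$\alpha^q=\phi(\sigma)=o(\sigma^q)$, so
\[
\alpha/\rho=\rho/\sigma=o(1).
\]

\emph{Step 1: a small cost forces a small diameter.}
Write $\psi_k=(y_k,z_k,\zeta_k)$, and let $f_k$ and $D$ be as in
Lemma~\ref{lem:finite}, so that $\zeta_k'=f_k+\omega_k$. Jensen's inequality on
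$[t,t+1]$ gives
\[
\int|\zeta_k|\le N\alpha,\qquad\int|\omega_k|\le N\rho,\qquad
\int|y_k'|_\infty\le N\sigma .
\]
As $F$ is Lipschitz, we also have $\int|f_k'|\le C_N\sigma$. Divide $[t,t+1]$ into
intervals $J$ of length $\delta=1/\lceil\sigma/\rho\rceil$. On each of them, $f_k$
differs from its weighted mean $\delta^{-1}\int_J\varphi_Jf_k$ by at most
$\int_J|f_k'|$. Summing \eqref{eq:tent} over these intervals, we find for small $I$
\[
\int|f_k|\le\frac4\delta\int|\zeta_k|+2\int|\omega_k|+\delta\int|f_k'|\le C_N\rho .
\]
Lemma~\ref{lem:finite} gives $\int D\le K_N\rho$ with a constant $K_N$. Since also
$\int\ell\le I$, the function $\ell/I+D/(K_N\rho)$ is at most $2$ at some
$t_*\in[t,t+1]$. At this time
\begin{equation}\label{eq:good}
\ell\le2I,\qquad D\le2K_N\rho,\qquad|z_k|+|\zeta_k|\le C_N\alpha ,
\end{equation}
where the last bound follows from the first.

\emph{Step 2: a continuation from $t_*$ in three phases.}
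First, move all $y_k$ at constant velocity to their mean, in the time
$\tau=2K_N\rho/\sigma=o(1)$, with $w_k=0$ and $\omega_k=0$. Then $|v_k|_\infty\le\sigma$,
so the control cost per unit time is at most $I$. By convexity,
$\frac1N\sum_k\phi(|y_k|_\infty)$ does not exceed its value at $t_*$. The diameter
remains at most $2K_N\rho$. Hence $\zeta_k$ changes by at most
$C_N\tau\rho\le C_N\alpha$, and by \eqref{eq:b} the component $z_k$ changes by
$o(\tau\rho)=o(\alpha)$. The running cost is therefore at most $C_NI$, and this phase
costs $o(I)$. From now on all $y_k$ coincide, so there is no interaction.

Second, move each $\zeta_k$ to zero with speed at most $\rho$, and keep the other
components fixed. This takes a time of at most $C_N\alpha/\rho=o(1)$, at a running
cost of at most $C_NI$. So this phase also costs $o(I)$. At its end, by
\eqref{eq:good} and since $z_k$ has changed by only $o(\alpha)$, the state
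$\bar\psi$ satisfies
\[
\bar\ell:=\frac1N\sum_kL(\bar\psi_k)\le2I+o(I).
\]

Third, use the constant control $u_k=-\bar\psi_k$ for one unit of time. As
$\bar\zeta_k=0$, we have $\Psi(u_k)=L(\bar\psi_k)$. By the convexity of $L$, the origin
is reached at a cost of at most $\frac32\bar\ell$.

With \eqref{eq:dpp} we obtain $E(t+1)\le E(t_*)\le3I+o(I)$. This proves
\eqref{eq:claim}.

\emph{Step 3: iteration.}
As in \cite{EGPZ,HZ}, exponential decay now follows by repetition. The conclusion of
\eqref{eq:claim} means $E(t+1)\le\frac45E(t)$. At most $E_0/I_N$ of the intervals
$[j,j+1]\subset[0,t]$ with integer $j$ have a cost above $I_N$. Since $\log(5/4)>1/5$,
\[
E(t)\le E_0\,(4/5)^{\lfloor t\rfloor-E_0/I_N}\le C_Ne^{-t/5}.
\]
Finally, for $t\ge1$, inequality \eqref{eq:drift} gives
$\|X(t)\|^2\le2\int_{t-1}^t(\|X\|^2+\|X'\|^2)\,ds\le CE(t-1)$. For $t\le1$ we have
$\|X(t)\|^2\le8+CE_0$.
\end{proof}

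\subsection{Slow decay in the mean-field limit}\label{sec:slow}

We keep the data of Theorem~\ref{thm:micro}.

\begin{lemma}\label{lem:wait}
There is a constant $c_*>0$, depending only on $q$, with the following property. Let
$n\ge1$ and $1\le T\le T_n:=c_*\eps_n^q\,r_n^{q-2}$. Suppose that
\begin{itemize}
\item[(a)] $\mu^0=\nu_{r_n}$, or
\item[(b)] $q=1$ and $\mu^0=\nu_{s_0}$ with $r_n\le s_0\le1$.
\end{itemize}
Then every optimal process for $\mathbf Q(T,\mu^0)$ satisfies
$\|X(t)\|^2\ge r_n^2/8$ for $0\le t\le T-1$.
\end{lemma}

\begin{proof}
Write $r=r_n$, $\eps=\eps_n$, $X=(y,z,\zeta)$ and $U=(v,w,\omega)$. Each path belongs
to the group given by the sign $\varsigma=\pm1$ of $y^{(1)}(0)$. Paths that start at
the same atom are allowed to separate. Let $f=z'-w\ge0$ be the $z$-component of the
interaction term. We repeatedly use
\begin{equation}\label{eq:slope}
\phi(s)\ge\eps r^{q-1}(s-r).
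\end{equation}

(a) Let $e(t)=r-\varsigma y^{(1)}(t)$ be the displacement towards the other group.
Let $\vartheta$ be its first exit time from $(-r/8,r/2)$, with $\vartheta=\infty$ if
there is none. We claim that $\Prob(\vartheta\le T)<1/4$. This implies
$\|X(t)\|^2\ge\frac34(r/2)^2$ on $[0,T]$.

Suppose the claim is false. Let $t_1$ be the first time with
$\Prob(\vartheta\le t_1)\ge1/4$. At each time before $t_1$, each group contains a mass
of at least $1/4$ that has not yet exited. Consider a path with $\vartheta\le t_1$, and
let $J=[\vartheta-\frac1{32},\vartheta]\cap[0,T]$.

If $\int_J|e'|\ge r/16$, then \eqref{eq:slope} gives
$\int_J\phi(|v|_\infty)\ge\eps r^q/32$. Otherwise $J$ has length $1/32$, since
$e(0)=0$, and on $J$ the function $e$ stays within $r/16$ of $e(\vartheta)$. Two cases
remain.
\begin{itemize}
\item If $e(\vartheta)=-r/8$, then $|y|_\infty\ge17r/16$ on $J$, and \eqref{eq:slope}
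gives $\int_J\phi(|y|_\infty)\ge\eps r^q/512$.
\item If $e(\vartheta)=r/2$, then $7r/16\le e\le r/2$ on $J$. Take a path of the other
group that has not yet exited, with displacement $\tilde e$. The two
$y^{(1)}$-coordinates are at distance $2r-e-\tilde e\in[r,27r/16]$. By \eqref{eq:b}
and $b\ge0$, we get $f\ge\eps r/4$ almost everywhere on $J$. Apply \eqref{eq:tent} to
$z'=f+w$. It shows that the mean value of $|z|$ or of $|w|$ on $J$ is at least an
absolute positive constant times $\eps r$. By Jensen's inequality,
$\int_J(h(|z|)+h(|w|))$ is at least a positive constant times $\eps^qr^q$.
\end{itemize}
As $\eps\le1$, in every case the path costs at least $c_0\eps^qr^q$, where $c_0>0$
depends only on $q$. Hence $E(0)\ge c_0\eps^qr^q/4$. By Lemma~\ref{lem:infinite},
staying at rest costs $2Tr^2\le2c_*\eps^qr^q$. For $c_*<c_0/8$ this contradicts
optimality.

(b) We reduce the problem exactly to a scalar one. Let $\pi(t)=\min\{1,T-t\}$. For
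$s\in H^1(0,T)$ with $s(0)=s_0$ put
\[
j(s)=\int_0^T\Bigl(\phi(|s|)+\phi(|s'|)+\tfrac12\pi\,b(2s)\Bigr)dt .
\]
Consider any process with initial law $\nu_{s_0}$. Since $z(0)=0$, $\pi(T)=0$ and
$q=1$,
\[
\int_0^T\pi f\,dt=-\int_0^T(\pi'z+\pi w)\,dt\le\int_0^T\bigl(h(|z|)+h(|w|)\bigr)dt .
\]
Draw independently one path $y_+$ from the group $\varsigma=1$ and one path $y_-$ from
the group $\varsigma=-1$, and put $s=(y_+^{(1)}-y_-^{(1)})/2$. Both groups have mass
$1/2$, and $b$ is even and nonnegative, so $\Ex f\ge\frac12\Ex b(2s)$. Convexity gives
$\Ex\phi(|y|_\infty)\ge\Ex\phi(|s|)$ and $\Ex\phi(|v|_\infty)\ge\Ex\phi(|s'|)$.
Altogether,
\begin{equation}\label{eq:reduce}
E(0)\ge\Ex j(s).
\end{equation}

Conversely, let a deterministic path $s$ be given. Let the $k$-th atom follow
$y=|s|p_k$. Use $\omega=0$, with $w=-\frac12b(2s)$ on $[0,T-1]$ and $w=0$ afterwards. By
Lemma~\ref{lem:infinite}, and since $P$ depends only on $y$, we have $\zeta=0$. We also
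have $z=0$ on $[0,T-1]$ and $z(t)=\frac12\int_{T-1}^tb(2s)$ afterwards. As
$|z|,|w|\le1$ and $|p_k|_\infty=1$, the cost of this process is exactly $j(s)$. So the
optimal value is at most $\inf j$. By \eqref{eq:reduce}, the random path $s$ associated
with an optimal process almost surely minimizes $j$.

Suppose that a minimizer of $j$ reaches $r/2$ by the time $T-1$. After its first visit
to $r$ it then crosses $[r/2,7r/8]$ while $\pi=1$. During the crossing, \eqref{eq:b}
and \eqref{eq:slope} give
\[
\phi(|s'|)+\tfrac12b(2s)\ge\tfrac12\eps(|s'|-r)+\tfrac12\eps r=\tfrac12\eps|s'| .
\]
The crossing costs at least $3\eps r/16$, whereas stopping at $r$ costs at most
$2Tr^2\le2c_*\eps r$. For $c_*<3/32$ this is a contradiction. Thus almost surely $s>r/2$
on $[0,T-1]$, and there $\|X(t)\|^2\ge\Ex s(t)^2\ge r^2/4$.
\end{proof}

\begin{theorem}\label{thm:meso}
Let $1\le q<2$, and let $\eta$ be a positive function with $\eta(T)\to0$ as
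$T\to\infty$. The sequence $(r_n)$ can be chosen so that the problem in $\R^6$ given by
\eqref{eq:costs} and \eqref{eq:kernel} satisfies
\[
\A_N(T)\le C_Ne^{-\lambda T/5}\quad\text{for every }N\in\mathbb N,\qquad
\limsup_{T\to\infty}\frac{T^{q/(2-q)}\A_\infty(T)}{\eta(T)}=\infty .
\]
If $q=1$, the second assertion remains true with $\A_\infty(T)$ replaced by the value
$A_*$ of any optimal solution of $\mathbf Q(T,\nu_1)$.
\end{theorem}

\begin{proof}
The first assertion is Theorem~\ref{thm:micro}. Suppose that $r_{n-1}=\eps_n$ has been
chosen. Since $T_n\to\infty$ as $r_n\to0$, we can take $r_n\le r_{n-1}/4$ so small that
\[
T_n\ge n,\qquad\eta(T_n)\le\eps_n^{2q/(2-q)}/n .
\]
Apply Lemma~\ref{lem:wait} with $T=T_n$ and $\mu^0=\nu_{r_n}$, or with $\mu^0=\nu_1$ if
$q=1$. For large $n$ it gives $A_*\ge(1-\lambda)T_nr_n^2/16$. Hence
\[
T_n^{q/(2-q)}A_*\ge\frac{1-\lambda}{16}\,T_n^{2/(2-q)}r_n^2
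=\frac{1-\lambda}{16}\,c_*^{2/(2-q)}\,\eps_n^{2q/(2-q)}\ge c\,n\,\eta(T_n).\qedhere
\]
\end{proof}

\begin{remark}
The slow decay can also be seen in large particle systems. Fix $n$ and let $N$ be
even. Place $N/2$ particles at $(r_np_0,0,0)$ and the others at the remaining atoms of
$\nu_{r_n}$, so that the empirical measures converge to $\nu_{r_n}$ in total variation.
The cost of holding them at rest on $[0,T_n]$ tends to $2T_nr_n^2$. So the proof of
Lemma~\ref{lem:wait}(a) applies for all large even $N$, and $\A_N(T_n)$ obeys the same
lower bound. In particular, the constants $C_N$ are unbounded.
\end{remark}

In higher dimension we obtain a lower bound for all large horizons, with an
arbitrarily small loss in the exponent.

\begin{corollary}
Let $1\le q<2$ and $k>q/(2-q)$. In some dimension $d$ there are convex even costs and a
Lipschitz kernel that satisfy (P), (L) and ($\Psi$), such that
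$\A_N(T)\le C_Ne^{-\lambda T/5}$ for every $N\in\mathbb N$, while $\A_\infty(T)\ge T^{-k}$
for all large $T$. For $q=1$ the lower bound holds for one fixed initial measure.
\end{corollary}

\begin{proof}
Choose $a>1$ close to $1$ and then an integer $M$ so large that $a^M\ge2$,
$\Gamma:=2-q-qa^{-M}>0$ and $2a/\Gamma-1<k$. Put $\varrho_l=4^{-a^l}$ for $l\ge0$. Take
the product of $M$ copies of the example and add their costs. In the copy with index
$i\in\{0,\dots,M-1\}$ use $r_n=\varrho_{i+(n-1)M}$ for $n\ge1$. The copies decouple. For
finite $N$, and for product initial measures, each component of an optimal solution is
therefore optimal. So Theorem~\ref{thm:micro} gives the bound for $\A_N$.

For $l\ge M$, the scale $r_n=\varrho_l$ has $\eps_n=\varrho_l^{\,a^{-M}}$ and
$T_n=c_*\varrho_l^{-\Gamma}$. Given a large $T$, let $l$ be the least index with
$T\le c_*\varrho_l^{-\Gamma}$. Then $\varrho_l=\varrho_{l-1}^a\ge c\,T^{-a/\Gamma}$. Start
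the copy that contains this scale at $\nu_{\varrho_l}$, and the others at the origin. If
$q=1$, start all copies independently at $\nu_{s_0}$ with $s_0=M^{-1/2}$ instead. In both
cases Lemma~\ref{lem:wait} yields
$A_*\ge c\,T\varrho_l^2\ge c\,T^{1-2a/\Gamma}\ge T^{-k}$ for large $T$.
\end{proof}

\section{Conclusion}

Under (P), (L) and ($\Psi$), and for square integrable controls, two exponents govern
the interior decay. The exponent $2q-1$ always holds and is optimal for the class. The
exponent $q/(2-q)$ is the threshold for what the mean-field problem inherits from
exponentially decaying particle systems. For $q=1$ it inherits the order $o(1/T)$, and
no prescribed rate within this order. The example has nonsmooth anisotropic costs and a
kernel that is not odd. We do not know whether the same loss occurs for smooth kernels
of gradient type, or whether the threshold for $q>1$ is attained from a fixed initial
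measure.

\end{document}
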